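# Learning Rate Perturbation Can Undo Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rate perturbation (LRP) is a defense for federated learning in which clients multiply their local learning rates by secret random numbers. We show that it can create leakage: the multipliers act as tags that let an observer of the global models separate the terms of a secure sum. Our two main theorems assume full participation and $n$ linearly independent training inputs in total.

The first concerns any network with a fully connected first layer at which the $n$ backpropagated error signals are linearly independent. Suppose that their drift and the aggregation errors, measured against the least singular values, are at most a small absolute constant $\theta$. Then a polynomial-time attack on $O(\log n)$ rounds has normalized error $O(\theta)$. It recovers every client's update if clients take one full-batch step. It recovers every input up to scale if they make one reshuffled pass of two or more equal batches. Logarithmically many rounds are necessary under these hypotheses.

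The second concerns least squares with one full-batch step, generic data and exact arithmetic. At any learning rate, every client's loss is revealed up to scale by $n^2+4n$ rounds if the model has at least two outputs, and by four rounds if it has at least $n$. With a common learning rate, the same system reveals only pooled second moments, however long it runs.

## 1. Introduction

Federated learning (FL) [2] keeps training data on the clients, but their updates can be inverted to reconstruct that data [4, 5]. Secure aggregation [3] responds by disclosing only the sum of the updates. Wan et al. [1] propose LRP, in which each client draws a secret uniform learning rate at every local step. They argue that an attacker would have to guess all these rates, and they report almost no loss of accuracy.

**The two defenses are not independent.** Secure aggregation protects clients because their contributions enter the sum in the same way in every round. Under LRP, every round discloses a new random combination of nearly the same contributions. This suggests a question: *Can a random learning rate expose something that a common learning rate keeps hidden?*

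It can, and the attacker does not have to guess any rate. All examples used in one step share one multiplier. Over a few rounds each example therefore collects a random tag, and the tags are the joint eigenvalues of matrices built from the public updates.

Our contributions are theoretical. All three assume full participation and linearly independent inputs.

- *An attack for arbitrary activations.* If the first-layer error signals have full rank and drift little, $O(\log n)$ rounds separate the clients or the examples (Theorem 1). The tolerated relative drift is an absolute constant, and the number of rounds is optimal up to a constant factor (Proposition 2).
- *A separation at finite precision.* For least squares with full-rank residuals and small rates, this attack withstands bounded errors that can hide the examples of unperturbed FedAvg, even when it reshuffles (Corollary 2).
- *Exact recovery at any learning rate.* For generic least squares with one local step and at least two outputs, linear algebra in exact arithmetic recovers each client's loss up to scale (Theorem 2).

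## 2. Related Work

### 2.1. Gradient Inversion

Optimization attacks [4, 5] have no general recovery guarantee, although cosine matching [5] already ignores the scale of a single gradient. The cocktail party attack [6] applies independent component analysis (ICA) to the pixels of a batch. SPEAR and SPEAR++ [7, 8] factor a low-rank gradient using ReLU sparsity, and a peeling decoder recovers large batches from one round [9]. Wang, Lee and Lei [10] give a provable tensor method for two-layer networks at random weights. Our attack needs no sparsity, data prior or special weights. It works even for linear models, where reconstruction without LRP can be impossible (Proposition 1).

### 2.2. Attacks on Secure Aggregation

The closest work is by Lam et al. [11] and So et al. [12], who exploit changing participation across rounds. The attack of [11] holds the model fixed, uses participation statistics and solves an integer program. SRATTA [13] groups examples by client using ReLU sparsity and a prior on the data. Pasquini et al. [14] let the server send inconsistent models. Our observer is passive and the model moves as usual. We know of no earlier result in which LRP is the source of the leak.

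### 2.3. Simultaneous Diagonalization

Our starting point is Jennrich's method [15], whose standard analysis tolerates inverse-polynomial errors [16]. Constant spectral error is known to be tolerable for orthogonal tensors [17]. Theorem 1 tolerates constant error with logarithmically many slices and non-orthogonal factors. It applies the quadratic operator of [18] to non-normal matrices. Theorem 2 eliminates the unknown rates much as the eight-point algorithm eliminates unknown depths [19]. It also uses the Lie rank argument of control theory [20] and block diagonalization through commuting matrices [21].

## 3. Preliminaries

### 3.1. FedAvg with LRP

There are $N$ clients with $n\ge2$ examples in total. This total is broadcast in [1]. The inputs are the columns of $X\in\mathbb R^{d\times n}$, and $W\in\mathbb R^{m\times d}$ is the first layer. We write $\|\cdot\|$ for the spectral norm, $\sigma_n$ for the $n$-th singular value, and $\kappa=\|\cdot\|/\sigma_n$.

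In round $r$, every client makes one pass of SGD over its data, and the server averages the resulting models. A step of client $k$ uses the rate $\eta_r\omega_k u$. Here $\eta_r$ is public, $\omega_k$ is a fixed secret factor, and $u\sim\mathcal U(0,2)$ is drawn afresh. This covers the rate rules of both LRP and ada-LRP [1].

The gradient of one example with respect to $W$ is an outer product with its input. Hence

$$G_r:=\frac{W_{r+1}-W_r}{\eta_r}=A_rD_rX^\top+Z_r. \tag{1}$$

The diagonal matrix $D_r$ holds the multiplier $u_{r,i}$ of the step that used example $i$. Column $i$ of $A_r$ is that example's *error signal*: the negative gradient of its loss with respect to $Wx_i$ at that step, times $\omega_k/N$ and divided by the batch size. The matrix $Z_r$ is an arbitrary aggregation error, such as rounding.

### 3.2. What a Common Rate Hides

The observer sees the global models and no individual upload. For the squared loss $\frac12\|Wx-y\|^2$, let $Y\in\mathbb R^{m\times n}$ hold the labels, and put $P_r=Y-W_rX$ and $\Gamma=X^\top X$.

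**Proposition 1.** *Suppose that clients take one full-batch step per round, all with the same rate, and are averaged exactly with weights proportional to their dataset sizes. For any model, the global models depend only on the pooled dataset. For the squared loss, they are unchanged by $(X,Y)\mapsto(XO,YO)$ for any orthogonal $O$.*

*Proof.* Each update is the rate times the negative gradient of the pooled loss. For the squared loss, this is proportional to $YX^\top-WXX^\top$. ∎

## 4. Learning Rates as Tags

### 4.1. Two Rounds without Drift

Suppose that $Z_r=0$, that $A_0=A_1$, and that $A_0$ and $X$ have rank $n$. Then

$$(G_0^+G_1)^\top=X\,D_1D_0^{-1}\,X^+ .$$

With a common rate, this matrix is scalar on the span of $X$. Under LRP, its eigenspaces there are almost surely spanned by the groups of examples that shared a step in both rounds.

In a real run the error signals drift, and $n$ random eigenvalues can be very close together. We overcome this by using the multipliers of $R$ rounds as points in $\mathbb R^R$.

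### 4.2. Recovery Analysis

We observe rounds $0,\dots,R-1$, where $R\ge2$.

**Assumption 1.** *The batches are independent of the multipliers. For some integer $q$ with $\max(2,R/4)\le q\le R$, any two examples either share a step in all $R$ rounds or lie in different steps in at least $q$ rounds.*

The classes of examples that always share a step are called *cells*. Let $\Pi_S$ be the coordinate projector onto a cell $S$.

**Assumption 2.** *The matrix $X$ and some reference matrix $A\in\mathbb R^{m\times n}$ have rank $n$.*

**Assumption 3.** *In every observed round, $\|A_r-A\|\le\theta\sigma_n(A)$ and $\|Z_r\|\le\theta\sigma_n(A)\sigma_n(X)$.*

The observer does not know $A$, and $A_r$ and $Z_r$ may depend arbitrarily on the multipliers. For example, fix a network with bounded gradients and Lipschitz error signals, and let $A$ hold the error signals at the start of the window. With fixed batch sizes, the drift is then at most a constant times $R\max_r\eta_r$.

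**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let Assumption 1 hold, let $p\in(0,1)$, and put*

$$\beta=c_0\,(n/p)^{5/(q-1)}.$$

*With probability at least $1-p$ over the multipliers, whenever Assumptions 2 and 3 hold with $\beta\theta\le1$, Algorithm 1 returns exactly one output per cell, and:*

1. *it estimates the contribution $A_rD_r\Pi_SX^\top$ of each cell in each round within $\beta\theta\|A\|\|X\|$;*
2. *for each cell $S=\{i\}$, it returns a line passing within $\beta\theta\|X\|$ of $x_i$.*

*The algorithm solves at most $c_0^R(n/p)^{17}$ eigenvalue problems of size $n$.*

**Corollary 1.** *For $R=\lceil16\ln(n/p)\rceil$, the algorithm takes polynomial time, and Theorem 1 applies with $\beta$ an absolute constant and probability at least $1-2p$ in both of the following cases.*

*(a) Each client takes one full-batch step. The cells are then the clients.*

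*(b) Each client reshuffles independently in every round into at least two equal batches, of any size. The cells are then the individual examples.*

With one full-batch step and $\theta$ below an absolute constant, Theorem 1 gives $\beta\theta\le\sqrt\theta$ from

$$R=O\!\left(1+\frac{\log(n/p)}{\log(1/\theta)}\right)$$

rounds. For fixed $p$, this order is optimal.

**Proposition 2.** *If $n>\lceil1/\theta\rceil^R$, there is a distribution of instances, with one example per client and orthonormal inputs, that satisfies Assumptions 1–3 and has the following property. Any attack returning $n$ lines matches all inputs within angle $\alpha$ with probability $O(\alpha)$.*

The proofs are in Appendices A and B.

### 4.3. Attack Algorithm

For $z\in\mathbb R^R$, put $|z|=\|z\|_2/\sqrt R$. A bar denotes an average over the rounds.

**Algorithm 1.** *Input:* $G_0,\dots,G_{R-1}$ and $n,q,p$.

1. Set $\tau=e(2n/p)^{1/R}$ and $\gamma=\frac1{17}(p/n^2)^{1/(q-1)}$.
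2. Let $V$ hold the top $n$ right singular vectors of $\bar G$. Set $M_r=((\bar GV)^+G_rV)^\top$.
3. For each $z\in(\frac\gamma{20}\mathbb Z)^R\cap[0,\tau]^R$, form $L_z=\frac1R\sum_r(M_r-z_rI)^2$. Keep $z$ if $L_z$ has an eigenvalue of modulus below $(\gamma/10)^2$.
4. Select a maximal set of kept points with pairwise distances at least $\gamma/2$ in $|\cdot|$.
5. For each selected $z$, let $\hat Q$ be the spectral projector of $L_z$ for the eigenvalues of modulus below $\gamma^2/4$. Output the matrices $G_rV\hat Q^\top V^\top$ and the subspace $V\operatorname{range}(\hat Q)$.

The matrix $L_z$ involves no transposes, so it commutes with changes of basis. This is why the tolerated drift does not depend on $\kappa(X)$.

## 5. Separations for Least Squares

### 5.1. Finite Precision

Let every client reshuffle its data into $E\ge2$ batches of size $B$, with $\omega_k=1$ and $\eta_r=\eta$. Put $h=\eta E\|X\|^2/B$ and $A=P_0/(NB)$. Call the errors $Z_r$ *admissible* if they satisfy Assumption 3.

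**Corollary 2.** *Suppose that $X$ and $P_0$ have rank $n$ and that $9hR\,\kappa(P_0)\kappa(X)\le\theta\le1$.*

*(a) With LRP, Assumption 3 holds for all admissible errors. Corollary 1(b) therefore applies for its value of $R$ when $\theta$ is a small constant.*

*(b) Without LRP, all the datasets $(XO,YO)$ produce the same $R$ updates under suitable admissible errors.*

For well-conditioned data, this allows rates within a factor $O(E\log n)$ of the natural scale $B/\|X\|^2$.

### 5.2. Arbitrary Learning Rates

We now remove the drift condition, at the price of exact arithmetic. Let $N\ge2$ clients each take one full-batch step, as in Proposition 1. Absorbing all factors into the rates $s_{r,k}$ gives

$$\Delta_r:=W_{r+1}-W_r=P_rD_rX^\top,\qquad P_{r+1}=P_r(I-D_r\Gamma), \tag{2}$$

where now $D_r=\sum_ks_{r,k}\Pi_k$, and $\Pi_k$ selects the data $(X_k,Y_k)$ of client $k$.

**Assumption 4.** *The matrix $X$ has rank $n$, the matrices $\Pi_k\Gamma$ generate all $n\times n$ matrices as a Lie algebra, and any $\min(m,n)$ rows of $P_0$ are linearly independent.*

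For $n\le d$, this holds for almost every dataset (Appendix C).

**Theorem 2.** *Let Assumption 4 hold, and let the rates have any joint density. Almost surely, a polynomial number of linear solves and eigendecompositions recovers each client's contribution to every observed update. It also recovers each pair $(X_kX_k^\top,Y_kX_k^\top)$ up to a positive factor. This takes*

*(a) four consecutive updates if $m\ge n$;*

*(b) $n^2+4n$ consecutive updates if $m\ge2$.*

The pair determines the client's loss up to scale. For a client with one example, it determines that example up to scale. The result applies equally to the Gaussian and Laplace perturbations that [1] leaves for future study.

Two outputs are needed in general. Take $m=1$, one example per client, generic data and uniform rates. A finite transcript is then almost surely explained by every nearby dataset with the same span, because the required rates $(X^+\Delta_r^\top)_i/(P_r)_i$ vary continuously.

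## 6. Discussion

**Large datasets.** A weaker leak remains when $n>d$. Suppose that each client takes $E$ full-batch steps on a smooth loss $\mathcal L_k$, that aggregation is exact, and that $\eta_r\to0$ and $\mathbb E\|W_r-W^*\|\to0$. Suppose also that the vectors $g_k=\frac{\omega_k}N\nabla\mathcal L_k(W^*)$ are nonzero and pairwise non-parallel. Smoothness gives

$$G_r=-\sum_kS_{r,k}\,g_k+o(1)\quad\text{in mean},$$

where $S_{r,k}$ is a sum of $E$ multipliers. The leading terms are i.i.d., so the empirical law of the $G_r$ converges in probability to their law. Its support is the zonotope $-\sum_k[0,2E]g_k$, whose edges determine every $g_k$ up to sign. This is the classical identifiability behind ICA and parallelepiped learning [22]. We claim no bound on the number of rounds here.

**A remedy.** With one local step, clients can draw a single secret multiplier per round from a shared seed. The rate remains secret and Proposition 1 applies again.

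**Limitations.** Theorems 1 and 2 require $n\le d$ and full participation. Theorem 1 also requires $n\le m$, and its grid search is polynomial but impractical. Theorem 2 has no stability guarantee. We report no experiments.

## 7. Conclusion and Future Work

Under the stated rank conditions, independent learning rates break a symmetry on which secure aggregation relies. It remains open whether Theorem 1 extends to layers with few outputs, and how many rounds Theorem 2 needs when $2\le m<n$.

## References

[1] G. Wan, H. Du, X. Yuan, J. Yang, M. Chen, J. Xu. Enhancing privacy preservation in federated learning via learning rate perturbation. ICCV, 2023.

[2] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[4] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS, 2019.

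[5] J. Geiping et al. Inverting gradients: How easy is it to break privacy in federated learning? NeurIPS, 2020.

[6] S. Kariyappa et al. Cocktail party attack. arXiv:2209.05578.

[7] D. Dimitrov et al. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[8] A. Bakarsky et al. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[9] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.

[10] Z. Wang, J. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[11] M. Lam et al. Gradient disaggregation. ICML, 2021.

[12] J. So et al. Securing secure aggregation. arXiv:2106.03328.

[13] T. Marchand et al. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. arXiv:2306.07644.

[14] D. Pasquini, D. Francati, G. Ateniese. Eluding secure aggregation in federated learning via model inconsistency. CCS, 2022.

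[15] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. SIAM J. Matrix Anal. Appl., 1993.

[16] A. Bhaskara et al. Smoothed analysis of tensor decompositions. STOC, 2014.

[17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

[18] A. Cerjan, T. Loring, F. Vides. Quadratic pseudospectrum for identifying localized states. J. Math. Phys., 2023.

[19] H. C. Longuet-Higgins. A computer algorithm for reconstructing a scene from two projections. Nature, 1981.

[20] V. Jurdjevic, H. Sussmann. Control systems on Lie groups. J. Differential Equations, 1972.

[21] T. Maehara, K. Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. SIAM J. Matrix Anal. Appl., 2011.

[22] P. Nguyen, O. Regev. Learning a parallelepiped. EUROCRYPT, 2006.

## Appendix A. Proof of Theorem 1

Let $u_i=(u_{r,i})_r$, and define the *tag* $t_i=u_i/\bar u_i$. Put $T_r=D_r\bar D^{-1}$, so that $\bar T=I$. Examples in one cell have the same tag.

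Since $\tau^3/\gamma=O((n/p)^{5/(q-1)})$, we can choose $c_0$ so that $\beta\theta\le1$ makes $\tau^3\theta/\gamma$ smaller than any prescribed absolute constant. Also $R/(q-1)\le8$, which gives the stated bound on the grid size $(1+20\tau/\gamma)^R$.

### A.1. The Tags Are Separated

A sum of $R$ independent uniform variables on $[0,1]$ is below $x$ with probability at most $x^R/R!$. Hence

$$\Pr(\bar u_i<2/\tau)\le(e/\tau)^R=p/(2n).$$

Now let $i$ and $j$ lie in different cells. If $|t_i-t_j|<\gamma$, then $u_i/2$ is within Euclidean distance $\gamma\sqrt R$ of the line spanned by $u_j$.

Restrict to $q$ rounds in which their steps differ, and condition on $u_j$. Then $u_i/2$ is uniform on $[0,1]^q$. This cube has diameter $\sqrt q$, and the unit ball in $\mathbb R^l$ has volume at most $(2\pi e/l)^{l/2}$. Using $q\le2^{q-1}$, the probability is at most

$$\sqrt q\left(\frac{2\pi eR\gamma^2}{q-1}\right)^{(q-1)/2}\le(17\gamma)^{q-1}=\frac p{n^2}.$$

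By a union bound, with probability at least $1-p$ we have

$$\|\bar D^{-1}\|\le\tau/2,\qquad\|T_r\|\le\tau,\qquad|t_i-t_j|\ge\gamma\ \text{ across cells}. \tag{3}$$

The rest of the proof is deterministic.

### A.2. Reduction to Nearly Diagonal Matrices

Write $\sigma=\sigma_n(A)$. We have $\bar G=A'\bar DX^\top+\bar Z$, where $A'=\frac1R\sum_rA_rT_r$ satisfies $\|A'-A\|\le\tau\theta\sigma\le\sigma/2$.

The first term of $\bar G$ has rank $n$, so $\|\bar G(I-VV^\top)\|\le\|\bar Z\|$. Therefore $\|A'\bar DX^\top(I-VV^\top)\|\le2\|\bar Z\|$, and

$$\|(I-VV^\top)X\|\le2\tau\theta\,\sigma_n(X). \tag{4}$$

Thus $X_V=V^\top X$ satisfies $\sigma_n(X_V)\ge\sigma_n(X)/2$. Put $\tilde X=X_V\bar D$. By (1),

$$G_rV=(AT_r+\Xi_r)\tilde X^\top,\qquad\Xi_r=(A_r-A)T_r+Z_rV\tilde X^{-\top},$$

and $\|\Xi_r\|\le2\tau\theta\sigma$. Averaging gives $\bar GV=(A+\bar\Xi)\tilde X^\top$, with $\sigma_n(A+\bar\Xi)\ge\sigma/2$. It follows that

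$$M_r=\tilde X(T_r+F_r)\tilde X^{-1},\qquad F_r^\top=(A+\bar\Xi)^+(\Xi_r-\bar\Xi T_r).$$

In particular, $\|F_r\|\le4\tau(1+\tau)\theta\le\epsilon:=6\tau^2\theta$. We may assume $\epsilon<\gamma/240$.

### A.3. Locating a Tag

**Lemma 1.** *Let $\rho>24\epsilon$, and suppose that no distance $|t_i-z|$ lies in $(\rho/2,3\rho/2)$. Then the spectral projector of $\tilde X^{-1}L_z\tilde X$ for the disc $|\zeta|<\rho^2$ is within $24\epsilon/\rho$ of the coordinate projector onto $\{i:|t_i-z|\le\rho/2\}$. The two projectors have the same rank.*

*Proof.* Let $\Lambda=\operatorname{diag}(|t_i-z|)$. Then $\tilde X^{-1}L_z\tilde X=\Lambda^2+\Psi$, where

$$\Psi=\frac1R\sum_r\big[(T_r-z_rI)F_r+F_r(T_r-z_rI)+F_r^2\big].$$

By Cauchy–Schwarz, for complex vectors $a$ and $b$,

$$|b^*\Psi a|\le\epsilon\|\Lambda b\|\|a\|+\epsilon\|b\|\|\Lambda a\|+\epsilon^2\|a\|\|b\|.$$

Put $\Omega=\operatorname{diag}(\max(\Lambda_{ii},\rho))$ and $\Psi'=\Omega^{-1}\Psi\Omega^{-1}$. Then $\|\Psi'\|\le3\epsilon/\rho<1/4$.

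On the circle $|\zeta|=\rho^2$, the diagonal entries of $J=\Omega^{-1}(\Lambda^2-\zeta I)\Omega^{-1}$ have modulus at least $5/9$. So $J+\Psi'$ is invertible, and $\|(J+\Psi')^{-1}-J^{-1}\|\le8\|\Psi'\|$.

The resolvents of $\Lambda^2+\Psi$ and $\Lambda^2$ therefore differ by at most $24\epsilon/\rho^3$ on the circle. Integrating around it gives the bound. Projectors at distance less than one have equal rank. ∎

### A.4. Conclusion

Apply Lemma 1 with $\rho=\gamma/10$. Every tag has a grid point within $\gamma/20$, and that point is kept. A point at distance at least $3\gamma/20$ from all tags is not kept. By (3), step 4 therefore selects exactly one point per cell, within $3\gamma/20$ of its tag.

Apply the lemma at this point with $\rho=\gamma/2$, and conjugate by $\bar D$, whose condition number is at most $\tau$. This gives

$$\hat Q=X_V\hat\Pi X_V^{-1},\qquad\operatorname{rank}\hat\Pi=|S|,\qquad\|\hat\Pi-\Pi_S\|\le288\,\tau^3\theta/\gamma. \tag{5}$$

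The output matrix is

$$G_rV\hat Q^\top V^\top=(A_rD_r+Z_rVX_V^{-\top})\,\hat\Pi^\top\,(VV^\top X)^\top .$$

Its first factor is within $2\theta\sigma$ of $A_rD_r$, and $\|A_rD_r\|\le4\|A\|$. The other two factors are controlled by (5) and (4). This proves the first claim.

If $S=\{i\}$, the output line contains $VV^\top X\hat\Pi e_i$. The same bounds prove the second claim. ∎

## Appendix B. Proofs of the Corollaries and Proposition 2

**Corollary 1.** In case (a), take $q=R$. In case (b), two examples share a step with probability below $1/2$, independently across rounds. By Hoeffding's inequality, they differ in fewer than $R/4$ rounds with probability at most $e^{-R/8}\le(p/n)^2$.

So, with probability at least $1-p$, all cells are singletons and $q=\lceil R/4\rceil$ is valid. In both cases $q-1\ge R/8$, which gives $\beta\le c_0e^{5/2}$. ∎

**Proposition 2.** Take $m=d=n=N$, $\omega_k=1$ and the linear loss $-y^\top Wx$. Let $Y=X$ be a Haar orthogonal matrix, so that $A_r=A=X/N$.

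Divide $[0,2]$ into $\lceil1/\theta\rceil$ equal intervals, and let $\hat D_r$ round each multiplier to the midpoint of its interval. The error $Z_r=X(\hat D_r-D_r)X^\top/N$ satisfies Assumption 3 and gives $G_r=X\hat D_rX^\top/N$.

By the pigeonhole principle, two clients have equal rounded multipliers in every round. Condition on the multipliers, the observations and all other inputs. These two inputs are then a uniformly random orthonormal basis of the remaining plane. Once the other inputs are matched, only two output lines remain, and they match this basis with probability $O(\alpha)$. ∎

**Corollary 2.** Let $\tilde P_r=NB\,A_r$ hold the residuals at the moments when the examples are used. Let $U_r$ have entry $\Gamma_{ji}$ at position $(j,i)$ if the same client uses $j$ in an earlier step than $i$, and zero otherwise. Then

$$\tilde P_r\left(I+\tfrac\eta BD_rU_r\right)=P_r.$$

Ordered by client and step, $U_r$ is a sum of $E-1$ block superdiagonals, each of norm at most $\|X\|^2$. Hence $\|\frac\eta BD_rU_r\|\le2h\le1/2$.

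While $\|P_r\|\le2\|P_0\|$, this and (1) give

$$\|\tilde P_r-P_r\|\le8h\|P_0\|,\qquad\|P_{r+1}-P_r\|\le9h\|P_0\|.$$

Since $9hR\le1$, these bounds hold throughout by induction. So $\|A_r-A\|\le9hR\|A\|\le\theta\sigma_n(A)$, proving (a).

For (b), take $D_r=I$ and $Z_r=(P_r-\tilde P_r)X^\top/(NB)$. By the same induction, $\|Z_r\|\le8h\|A\|\|X\|$, so this error is admissible. The update becomes $\frac\eta{NB}(Y-W_rX)X^\top$, which is invariant under $(X,Y)\mapsto(XO,YO)$. The singular values in the hypotheses are invariant too. ∎

## Appendix C. Proof of Theorem 2

### C.1. Assumption 4 Is Generic

The rank conditions clearly hold almost everywhere. The Lie condition is Zariski open in $\Gamma$, so one positive definite example suffices.

Since $\Pi_1\ne0,I$, it has no zero off-diagonal entry in a generic orthonormal basis. In that basis, take $\Gamma=\operatorname{diag}(2,4,\dots,2^n)$. The Lie algebra contains $\Gamma=\sum_k\Pi_k\Gamma$ and $\Pi_1\Gamma$.

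The differences $2^i-2^j$ for $i\ne j$ are distinct and nonzero. So polynomials in $[\Gamma,\cdot\,]$, applied to $\Pi_1\Gamma$, isolate every off-diagonal matrix unit. These units generate the traceless matrices, and $\operatorname{tr}\Gamma\ne0$.

### C.2. Four Updates

Almost surely, every $D_r$ and every $I-D_r\Gamma$ is invertible. So each $P_r$ has rank $n$, and the rows of $\Delta_0$ span the column space of $X$.

Pass to orthonormal coordinates on this space, so that $X$ is invertible. Put $W^*=YX^{-1}$ and $\Sigma_r=(XD_rX^\top)^{-1}$. By (2),

$$\Delta_r\Sigma_r=W^*-W_r,\qquad\Sigma_r=\Sigma_r^\top,\qquad r=0,1,2,3. \tag{6}$$

This is a linear system in $W^*$ and the $\Sigma_r$. We show that its solution is unique.

Let $(W',\Sigma'_r)$ solve the homogeneous system, and put $J_r=D_rX^\top\Sigma_r'X$. Then $P_rJ_r=W'X$ for all $r$. Since $P_r$ is injective,

$$J_r=(I-D_r\Gamma)J_{r+1}\quad(r\le2),\qquad D_r^{-1}J_r\text{ is symmetric}\quad(r\le3).$$

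This is a linear system for $J_3$ whose coefficients are rational in the rates. It suffices to find one choice of rates that forces $J_3=0$.

Take $(D_0,D_1,D_2,D_3)=(\epsilon\Theta,I,\epsilon I,\Theta)$, where $\Theta$ gives the clients distinct nonzero values. Clear the factors $1/\epsilon$ and set $\epsilon=0$. The system then says that $J_3$ and $(I-\Gamma)J_3$ are symmetric and commute with $\Theta$, so both are block diagonal.

Thus $J_3$ commutes with $\Gamma$ and with every $\Pi_k$, and Assumption 4 makes it scalar. The same assumption prevents $\Gamma$ from being block diagonal, so $J_3=0$. Injectivity persists for small $\epsilon\ne0$, which proves uniqueness.

The matrix $\Sigma_1^{-1}\Sigma_0=XD_1D_0^{-1}X^{-1}$ almost surely has different eigenvalues for different clients. Its spectral projectors are $Q_k=X\Pi_kX^{-1}$. We conclude from

$$\Delta_rQ_k^\top=P_rD_r\Pi_kX^\top,\qquad Q_k\Sigma_0^{-1}=s_{0,k}X_kX_k^\top,\qquad Y_kX_k^\top=W^*X_kX_k^\top. \tag{7}$$

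Positive semidefiniteness fixes the sign of the factor. This proves (a).

### C.3. The Trajectory Satisfies No Accidental Relation

The rows in (2) evolve separately. Keep two of them, so that $P_r\in\mathbb R^{2\times n}$ and $P_0$ has rank two. Write $s_r=(s_{r,k})_k$.

**Lemma 2.** *Let $\psi(P,s)$ be a polynomial map into $\mathbb R^\nu$. Almost surely, the vectors $\psi(P_r,s_r)$ with $2n\le r<2n+\nu$ span the same space as all values of $\psi$.*

*Proof.* We first show that, from any $P_0$ of rank two, the possible values of $P_{2n}$ are Zariski dense.

Let $\mathcal R_t$ be the Zariski closure of the values of $P_t$ over all real rates. These sets are irreducible. They increase with $t$, because zero rates leave $P$ fixed. By dimension, $\mathcal R_t=\mathcal R_{t+1}$ for some $t\le2n$. This set is invariant under $P\mapsto P(I-s\Pi_k\Gamma)$.

Put $\partial_Ff(P)=df_P(PF)$. Differentiating in $s$ shows that $\partial_{\Pi_k\Gamma}$ preserves the ideal of $\mathcal R_t$. Since $[\partial_F,\partial_{F'}]=\partial_{[F,F']}$, Assumption 4 shows that every $\partial_F$ preserves it. A polynomial in the ideal therefore vanishes at every $P_0e^F$. These points fill a neighborhood of $P_0$, so the polynomial is zero. This proves density.

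Next, regard $\psi_r=\psi(P_r,s_r)$ as a vector over the field of rational functions in the indeterminates $P_0,s_0,s_1,\dots$. Let $l\le\nu$ be the first index such that $\psi_l$ lies in the span of its predecessors.

The time shift $(P_0,s_0,s_1,\dots)\mapsto(P_1,s_1,s_2,\dots)$ is injective on polynomials, as setting $s_0=0$ shows. It thus extends to the field, and it maps $\psi_r$ to $\psi_{r+1}$. By induction, every $\psi_r$ lies in the span of $\psi_0,\dots,\psi_{l-1}$.

Fix generic real values of $P_0,s_0,\dots,s_{l-1}$. Then these $l$ vectors are independent and $P_l$ has rank two. Their real span contains $\psi_{l+2n}$ for all later rates. By density, it contains every value of $\psi$.

Hence the values of $\psi$ span a space of dimension $l$, and some $l\times l$ minor of $(\psi_0,\dots,\psi_{l-1})$ is a nonzero polynomial. By density again, it remains a nonzero polynomial in the rates when we start from the actual $P_{2n}$. It is therefore nonzero almost surely. ∎

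### C.4. Two Outputs

Write the two rows of $W_r$, projected onto the column space of $X$, as column vectors $w,w'$. Let $\delta,\delta'$ be their increments and $\rho,\rho'$ their residual vectors. Apply Lemma 2 to

$$\psi=(\delta,\ \delta',\ w\delta'^\top-w'\delta^\top),\qquad\nu=n^2+2n.$$

After $n^2+4n$ updates, the increments span the column space of $X$. The observer can therefore pass to coordinates in which $X$ is invertible. It then computes all triples $(v,v',M)$ for which

$$(v-Mw)^\top\delta'=(v'-Mw')^\top\delta \tag{8}$$

holds in every observed round. By Lemma 2, these are exactly the triples for which (8) holds identically in $\rho,\rho'$ and $D$.

Let $w_*,w_*'$ be the corresponding rows of $W^*$. Substitute $w=w_*-X^{-\top}\rho$ and $\delta=XD\rho$, and likewise for the second row. With $J=X^{-1}M^\top X$, equation (8) becomes

$$(v-Mw_*)^\top XD\rho'-(v'-Mw_*')^\top XD\rho+\rho^\top(JD-DJ^\top)\rho'=0.$$

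This is an identity exactly when $v=Mw_*$, $v'=Mw_*'$ and $J\Pi_k=\Pi_kJ^\top$ for all $k$. The last condition says that $J$ is symmetric and block diagonal.

Taking $M=I$ reveals $w_*$ and $w_*'$. Repeating with other pairs of rows reveals $W^*$. The observer also obtains the space

$$\mathcal J=\{XJX^{-1}:J\text{ symmetric and block diagonal}\}.$$

A matrix that commutes with all symmetric matrices of a block is scalar on that block. So the elements of $\mathcal J$ that commute with all of $\mathcal J$ form the span of the $Q_k$. A random such element almost surely has the $Q_k$ as its spectral projectors.

For the same reason, the symmetric matrices $H$ such that $Q_kH=H$ and $FH$ is symmetric for every $F\in\mathcal J$ are exactly the multiples of $X_kX_k^\top$. The first and last identities in (7) now prove (b). ∎
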